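\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\KL}[2]{D( #1 \,\|\, #2 )}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Edge loss in the Hegselmann-Krause model]{How many edges can the Hegselmann-Krause model lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93A14, 91D30, 52C17}
\keywords{Hegselmann-Krause model, energy, communication graph, cluster size}

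\begin{abstract}
Suppose that at some time a fraction $\delta$ of all ordered pairs of agents in the Hegselmann-Krause model in Euclidean $\R^d$ are within the confidence radius. We show that a fraction at least $\delta\exp(-55\min\{d,\sqrt{1+\log(1/\delta)}\})$ of all ordered pairs end up with the same opinion. The order of the exponent is optimal: some configurations of $n$ agents have average degree $\exp(\Omega(\min\{d,\sqrt{\log n}\}))$ and freeze into clusters of at most five agents.
\end{abstract}
\maketitle

\section{Introduction}
In the Hegselmann-Krause model of opinion dynamics \cite{K97,HK02}, or HK-model, each agent $i\in[n]=\{1,\dots,n\}$ holds an opinion $\x_t(i)\in\R^d$ at time $t=0,1,\dots$. The \emph{communication graph} $G_t$ joins $i$ and $j$ when $\|\x_t(i)-\x_t(j)\|\leq 1$, where the norm is Euclidean. In particular it has a loop at every vertex. With $\mathcal{N}_t(i)$ denoting the neighbourhood of $i$ in $G_t$, the opinions evolve by
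\begin{equation}\label{eq:HK}
\x_{t+1}(i)=\frac{1}{\abs{\mathcal{N}_t(i)}}\sum_{j\in\mathcal{N}_t(i)}\x_t(j).
\end{equation}

After some finite time $T$ the system is frozen. The agents then form \emph{clusters} of equal opinions, and different clusters are more than $1$ apart. Much of the worst-case theory concerns the size of $T$. On the line $T=O(n^3)$ \cite{BBCN13,MT13}, and Ye and Goel \cite{YG26} recently gave a matching lower bound, improving on \cite{WH15}. In general dimension, the polynomial bounds of \cite{BBCN13,EB15} were lowered to $O(n^4)$ by Martinsson \cite{M16}. These higher-dimensional bounds rest on the fact \cite{RMF08} that the energy
\begin{equation}
\mathcal{E}(\x)=\sum_{i=1}^n\sum_{j=1}^n\min\left\{\|\x(i)-\x(j)\|^2,1\right\}
\end{equation}
never increases.

The argument in \cite{M16} splits the energy into two parts: the \emph{active} part, which is the sum of squared edge lengths, and the number of non-adjacent pairs. The sum of the two is monotone, but edges can break, so the second part alone is not. We ask how far from monotone it can be. Let
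\begin{equation}
\delta_t=\frac{1}{n^2}\sum_{i=1}^n\abs{\mathcal{N}_t(i)}
\end{equation}
be the density of $G_t$, so that $\delta_tn$ is its average degree. Then $\delta_T$ is the probability that two independent random agents agree in the end. How much smaller than $\delta_0$ can it be? In particular, how large an average degree is needed to force a large cluster?

We have not found these questions in the literature. Trivially $\delta_T\geq 1/n$, and the spectral estimate of \cite{M16} yields only $\delta_T\geq\delta_0/n^3$. In fixed dimension, a packing argument combined with the monotonicity of $\mathcal{E}$ limits the loss to a factor $e^{O(d)}$. In high dimension, however, almost all edges of a dense graph can have length $1$, and the energy does not distinguish such edges from non-edges. Our main result is that the number of edges is nevertheless almost monotone.

\begin{theorem}\label{thm:main}
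For any configuration of $n$ agents in $\R^d$ and any times $t<t'$,
\begin{equation}
\delta_{t'}\geq\delta_t\exp\left(-55\min\left\{d,\sqrt{1+\log(1/\delta_t)}\right\}\right).
\end{equation}
\end{theorem}

The largest final cluster has at least $\delta_Tn$ agents. Thus a communication graph of density $\delta$ forces a cluster with at least a fraction $\delta^{1+o(1)}$ of the agents as $\delta\to0$, uniformly in $n$ and $d$. The next theorem shows that both terms of the minimum have the right order.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that, for all $n,d\geq1$, some configuration of $n$ agents in $\R^d$ has initial average degree at least
\begin{equation}
\exp\left(c\min\left\{d,\sqrt{\log n}\right\}\right)
\end{equation}
and freezes into clusters of at most five agents.
\end{theorem}

Hence, when the dimension is unrestricted and $n\to\infty$, the largest factor by which the number of edges can drop is $\exp(\Theta(\sqrt{\log n}))$. The average degree needed to guarantee that six agents come to agree is also $\exp(\Theta(\sqrt{\log n}))$. We have not tried to optimize any constants.

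\section{Proof of Theorem \ref{thm:main}}

Fix a configuration $\x$, let $\x'$ be the result of one step of \eqref{eq:HK}, and put $\vv=\x'-\x$. Following \cite{M16}, we call an ordered pair $(i,j)$ \emph{active}, and write $i\sim j$, if $\|\x(i)-\x(j)\|\leq1$. Let $m$ be the number of active pairs, let $\deg(i)$ be the number of $j$ with $i\sim j$, and let $\pi_i=\deg(i)/m$. We write $P$ for the operator that averages over neighbourhoods, so that $\x'=P\x$. It is convenient to replace the energy by
\begin{equation}\label{eq:S}
\cS(\x)=n^2-\mathcal{E}(\x)=\sum_{i\sim j}\left(1-\|\x(i)-\x(j)\|^2\right),
\end{equation}
which lies between $0$ and $m$. Our goal is to bound $\cS(\x')$ from below in terms of $m$.

We need the energy inequality of \cite{RMF08} in the following form, which is contained in Section 2 of \cite{CW17}.

\begin{proposition}\label{prop:energy}
\begin{equation}
\cS(\x')-\cS(\x)\geq\sum_{i\sim j}\|\vv(i)+\vv(j)\|^2.
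\end{equation}
\end{proposition}
\begin{proof}
By symmetry and the update rule,
\begin{align*}
\sum_{i\sim j}\ip{\x(i)-\x(j)}{\vv(i)-\vv(j)}&=-2\sum_i\deg(i)\|\vv(i)\|^2\\
&=-\sum_{i\sim j}\left(\|\vv(i)\|^2+\|\vv(j)\|^2\right).
\end{align*}
Expanding the square and using the parallelogram law, we get
\[
\sum_{i\sim j}\|\x'(i)-\x'(j)\|^2=\sum_{i\sim j}\|\x(i)-\x(j)\|^2-\sum_{i\sim j}\|\vv(i)+\vv(j)\|^2.
\]
Finally, $\cS(\x')\geq\sum_{i\sim j}(1-\|\x'(i)-\x'(j)\|^2)$, where the sum is still over the active pairs of $\x$.
\end{proof}

Next we show that $\cS$ controls the number of edges wherever the neighbourhoods are close to being low-dimensional.

\begin{proposition}\label{prop:count}
Let $F$ be a symmetric set of active pairs. Suppose that for each $i$ there is an affine subspace $V_i$ of dimension at most $r$ such that $\x(j)$ is within distance $\frac14$ of $V_i$ whenever $(i,j)\in F$. Then
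\begin{equation}
\abs{F}\leq2\cdot9^r\cS(\x).
\end{equation}
\end{proposition}
\begin{proof}
Let $\rho_j\geq1$ be the number of agents at squared distance at most $\frac12$ from $\x(j)$. By \eqref{eq:S}, $\sum_j\rho_j\leq2\cS(\x)$.

Fix $i$ and project the points $\x(j)$ with $(i,j)\in F$ orthogonally onto $V_i$. The projections lie in a unit ball of $V_i$, which can be covered by at most $9^r$ balls of radius $\frac14$. Two points whose projections lie in the same small ball have squared distance at most $\frac14+\frac14$. So these agents $j$ can be divided into at most $9^r$ classes, with $\rho_j$ at least the size of the class of $j$. It follows that $\sum_{j:(i,j)\in F}1/\rho_j\leq9^r$. As $F$ is symmetric,
\[
\abs{F}\leq\frac12\sum_{(i,j)\in F}\left(\frac{\rho_i}{\rho_j}+\frac{\rho_j}{\rho_i}\right)=\sum_{(i,j)\in F}\frac{\rho_i}{\rho_j}\leq9^r\sum_i\rho_i.\qedhere
\]
\end{proof}

The main step is to prove that an almost harmonic map on a dense graph has low-dimensional neighbourhoods. The statement was suggested by Serre's inequality for divergence-free positive tensors \cite{S18}, which is proved by optimal transport. It is also close in spirit to the entropy bounds on spaces of harmonic functions in \cite{BDKY15}. We use neither result. Instead we work with an entropic transport plan between the agents and a Gaussian vector, whose existence is an instance of Sinkhorn scaling \cite{S64}. Let $\gamma$ be the standard Gaussian measure on $\R^d$.

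\begin{proposition}\label{prop:scaling}
For any $\y\in(\R^d)^n$ there are real numbers $a_i$ and probability measures $\nu_i$, $i\in[n]$, with positive densities $\phi_i$ with respect to $\gamma$, such that for all $g\in\R^d$ and $i,j\in[n]$,
\begin{equation}\label{eq:scaling}
\sum_{l=1}^n\pi_l\phi_l(g)=1\quad\text{and}\quad\log\frac{\phi_i(g)}{\phi_j(g)}=\ip{g}{\y(i)-\y(j)}+a_i-a_j.
\end{equation}
\end{proposition}
\begin{proof}
For $a\in\R^n$, put
\[
N_a(g)=\sum_l\pi_le^{\ip{g}{\y(l)}+a_l},\qquad\Psi(a)=\int\log N_a\,d\gamma.
\]
Then $\Psi(a)\geq\max_l(a_l+\log\pi_l)$. Since every $\pi_l$ is positive, this tends to infinity as $\|a\|\to\infty$ in the hyperplane $\sum_l\pi_la_l=0$. Let $a$ minimize $\Psi$ on this hyperplane, and set $\phi_i(g)=e^{\ip{g}{\y(i)}+a_i}/N_a(g)$. Then \eqref{eq:scaling} holds. As $\partial\Psi/\partial a_i=\pi_i\int\phi_i\,d\gamma$, the Lagrange condition says that $\int\phi_i\,d\gamma$ is independent of $i$. By the first identity in \eqref{eq:scaling}, the common value is $1$.
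\end{proof}

We write $\KL{\nu}{\mu}=\int\log\frac{d\nu}{d\mu}\,d\nu$ for relative entropy, and recall two standard facts, see Chapter 4 of \cite{BLM13}. Pinsker's inequality states that $\sup_E\abs{\nu(E)-\mu(E)}\leq\sqrt{\KL{\nu}{\mu}/2}$. The duality formula gives, for every $\nu$-integrable $f$,
\begin{equation}\label{eq:dual}
\KL{\nu}{\mu}\geq\int f\,d\nu-\log\int e^f\,d\mu.
\end{equation}

\begin{proposition}\label{prop:dim}
Let $s=\sqrt{1+\log(n^2/m)}$, and suppose that $\y\in(\R^d)^n$ satisfies
\begin{equation}\label{eq:harmonic}
\sum_i\pi_i\|(P\y)(i)-\y(i)\|^2\leq\tfrac14e^{-26s}.
\end{equation}
Then there are linear subspaces $W_1,\dots,W_n$ of dimension at most $24s$ such that $\y(j)-\y(i)$ is within distance $\frac18$ of $W_i$ for at least $\frac56m$ active pairs $(i,j)$.
\end{proposition}
\begin{proof}
Take $\nu_i$ and $\phi_i$ from Proposition \ref{prop:scaling}. Since $\phi_i\leq1/\pi_i$, all integrals below are finite. Put
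\[
J=\sum_i\pi_i\KL{\nu_i}{\gamma},\qquad K=\frac1m\sum_{i\sim j}\KL{\nu_i}{\nu_j}.
\]
We first bound each of these quantities in terms of the other.

Let $b_i$ be the mean of $\nu_i$. Taking $f(g)=\ip{b_i}{g}$ in \eqref{eq:dual} gives $\|b_i\|^2\leq2\KL{\nu_i}{\gamma}$. By \eqref{eq:scaling}, we have $\KL{\nu_i}{\nu_j}=\ip{b_i}{\y(i)-\y(j)}+a_i-a_j$, and the terms $a_i-a_j$ cancel in the sum over active pairs. Hence, by the Cauchy-Schwarz inequality and \eqref{eq:harmonic},
\begin{equation}\label{eq:KJ}
K=\sum_i\pi_i\ip{b_i}{\y(i)-(P\y)(i)}\leq e^{-13s}\sqrt{J/2}.
\end{equation}
In the other direction, for each $i$ we have $\sum_{j:i\sim j}\pi_j\phi_j\leq1$, so by concavity of the logarithm
\[
\frac{1}{\deg(i)}\sum_{j:i\sim j}\log\left(\deg(i)\pi_j\phi_j\right)\leq0.
\]
As $\deg(i)=m\pi_i$, this can be written as
\[
\log\phi_i\leq\frac{1}{\deg(i)}\sum_{j:i\sim j}\left(\log\frac{\phi_i}{\phi_j}-\log(m\pi_i\pi_j)\right).
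\]
Integrating against $\nu_i$ and averaging with weights $\pi_i$, we obtain
\begin{equation}\label{eq:JK}
J\leq K-\log m+2\sum_i\pi_i\log\frac{1}{\pi_i}\leq K+\log\frac{n^2}{m}=K+s^2-1.
\end{equation}
By \eqref{eq:KJ}, $K\leq J/2+1/4$. Therefore \eqref{eq:JK} gives $J\leq2s^2$, and then \eqref{eq:KJ} gives $K\leq se^{-13s}$.

Call an active pair $(i,j)$ \emph{good} if
\[
\KL{\nu_i}{\gamma}\leq24s^2\quad\text{and}\quad\KL{\nu_i}{\nu_j}\leq e^{-10s}.
\]
By Markov's inequality, the first condition fails for at most a fraction $\frac1{12}$ of the active pairs, and the second for at most a fraction $se^{-3s}\leq e^{-3}<\frac1{12}$. So at least $\frac56m$ pairs are good.

For a good pair, let $Z_{ij}=\log(\phi_j/\phi_i)$. The positive part of $Z_{ij}$ satisfies
\[
\int Z_{ij}^+\,d\nu_i\leq\int\left(e^{Z_{ij}}-1\right)^+d\nu_i=\int(\phi_j-\phi_i)^+\,d\gamma\leq\sqrt{\KL{\nu_i}{\nu_j}/2}
\]
by Pinsker's inequality. Since $\abs{Z_{ij}}=2Z_{ij}^+-Z_{ij}$, it follows that
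\begin{equation}\label{eq:thin}
\int\abs{Z_{ij}}d\nu_i\leq\sqrt{2\KL{\nu_i}{\nu_j}}+\KL{\nu_i}{\nu_j}\leq\theta,\qquad\text{where }\theta=2e^{-5s}.
\end{equation}
Thus $\nu_i$ is very thin in the direction $\y(j)-\y(i)$. We show that it has too little relative entropy to be thin in many independent directions.

Fix $i$. For as long as possible, choose good pairs $(i,j_1),\dots,(i,j_r)$ such that each vector $\y(j_l)-\y(i)$ is at distance more than $\frac18$ from the span of the earlier ones. Let $W_i$ be the span of all $r$ vectors. Then $\y(j)-\y(i)$ is within $\frac18$ of $W_i$ for every good pair $(i,j)$, and it remains to bound $r$. We may assume that $r\geq1$, so that $\KL{\nu_i}{\gamma}\leq24s^2$.

By \eqref{eq:scaling}, the vector $(Z_{ij_1},\dots,Z_{ij_r})$ is Gaussian under $\gamma$. Its covariance matrix is the Gram matrix of the chosen vectors, which has determinant at least $8^{-2r}$. Its density is therefore at most $(8/\sqrt{2\pi})^r$. For $f=-\theta^{-1}\sum_l\abs{Z_{ij_l}}$ this gives $\int e^f\,d\gamma\leq(16\theta/\sqrt{2\pi})^r$, while $\int f\,d\nu_i\geq-r$ by \eqref{eq:thin}. Now \eqref{eq:dual} yields
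\[
24s^2\geq\KL{\nu_i}{\gamma}\geq r\left(5s-\log\frac{32e}{\sqrt{2\pi}}\right)\geq r(5s-4)\geq rs.\qedhere
\]
\end{proof}

A small energy decrement only tells us that the sums $\vv(i)+\vv(j)$ are small, and this allows adjacent agents to take long steps in opposite directions. We therefore apply Proposition \ref{prop:dim} to the configuration halfway between $\x$ and $\x'$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\x=\x_t$, so that $m=\delta_tn^2$ and $s=\sqrt{1+\log(1/\delta_t)}$. By \eqref{eq:S} and Proposition \ref{prop:energy},
\[
\delta_{t'}n^2\geq\cS(\x_{t'})\geq\cS(\x')\geq\cS(\x).
\]
Proposition \ref{prop:count} with $V_i=\R^d$ gives $m\leq2\cdot9^d\cS(\x)\leq e^{3d}\cS(\x)$. So it suffices to prove that $\cS(\x')\geq e^{-55s}m$. This is immediate from Proposition \ref{prop:energy} unless
\begin{equation}\label{eq:slow}
\frac1m\sum_{i\sim j}\|\vv(i)+\vv(j)\|^2\leq e^{-26s},
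\end{equation}
which we now assume.

Let $\y=\x+\frac12\vv$. Then
\[
(P\y)(i)-\y(i)=\frac{1}{2\deg(i)}\sum_{j:i\sim j}\left(\vv(i)+\vv(j)\right),
\]
so \eqref{eq:harmonic} follows from \eqref{eq:slow} by convexity. Let $W_i$ be the subspaces given by Proposition \ref{prop:dim}, and put $V_i=\x'(i)+W_i$. By \eqref{eq:slow}, at most $16e^{-26s}m<\frac{1}{12}m$ active pairs have $\|\vv(i)+\vv(j)\|>\frac14$. Since
\[
\x(j)-\x'(i)=\y(j)-\y(i)-\tfrac12\left(\vv(i)+\vv(j)\right),
\]
there are at least $\frac34m$ active pairs $(i,j)$ for which $\x(j)$ is within $\frac14$ of $V_i$. Let $F$ consist of the pairs $(i,j)$ such that both $(i,j)$ and $(j,i)$ have this property. Then $\abs{F}\geq m/2$, and Proposition \ref{prop:count} gives
\[
m\leq4\cdot9^{24s}\cS(\x)\leq e^{55s}\cS(\x').\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

The previous section indicates what an extremal configuration must look like: nearly all edges have length close to $1$, and the first step releases very little energy. A lattice with exponentially large kissing number would be a natural starting point, but the existence of such lattices is a difficult problem, see \cite{BGS24}. We avoid it by using lattice points together with the midpoints of certain vectors that need not be shortest. The lattice comes from a Gilbert-Varshamov code and the familiar device of passing to a random sublattice of prime index, as in \cite{K05}.

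Throughout this section $k\geq2$ is an integer, and we put $w=2^k$, $Q=2^{40}$ and $q=Qk$.

\begin{proposition}\label{prop:lattice}
There are a prime $p\in[4w^{13},8w^{13}]$, a lattice $\Lambda$ with $p\Z^q\subseteq\Lambda\subseteq\Z^q$, and a set $\cT\subseteq\Lambda\cap\{0,1\}^q$ of $w^3$ vectors, each with exactly $k$ ones, such that
\begin{itemize}
\item[(i)] every nonzero $\lambda\in\Lambda$ has $\|\lambda\|^2>k/4$;
\item[(ii)] any two elements of $\cT$ differ in more than $k$ coordinates;
\item[(iii)] for $\tau\in\cT$, no nonempty proper subset of the support of $\tau$ has its indicator vector in $\Lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Divide the coordinates into $k$ blocks of length $Q$, and consider the $Q^k$ vectors in $\{0,1\}^q$ with a single one in each block. At most $2^kQ^{k/2}$ of them differ from a given one in at most $k/2$ blocks. We can therefore greedily select a set $\mathcal{C}$ of $Q^{k/2}/2^k=w^{19}$ such vectors that satisfies (ii).

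An integer vector with $\|z\|^2\leq k/4$ has $\|z\|_1\leq k/4$. So the number of these vectors is at most
\[
Q^{k/4}\sum_{z\in\Z^q}Q^{-\|z\|_1}=Q^{k/4}\left(1+\frac{2}{Q-1}\right)^{Qk}\leq w^{10}8^k=w^{13}.
\]
Choose a prime $p$ in the stated range, let $\alpha$ be uniform in $(\Z/p\Z)^q$, and put $\Lambda=\{z\in\Z^q:\ip{\alpha}{z}\equiv0\pmod p\}$.

For a given $\tau\in\mathcal{C}$, conditions (i) and (iii) forbid at most $w^{13}+w\leq p/2$ vectors. Each of them is nonzero modulo $p$ and has fewer than $k$ nonzero coordinates, so it is linearly independent of $\tau$ modulo $p$. Hence, with probability at least $\frac1p-\frac p2\cdot\frac{1}{p^2}=\frac{1}{2p}$, the lattice contains $\tau$ and none of these vectors. For some $\alpha$, this happens for at least $w^{19}/(2p)\geq w^6/16\geq w^3$ elements $\tau\in\mathcal{C}$.
\end{proof}

To get a finite set without boundary, we wrap the lattice around a product of large regular polygons. A single polygon is the slow configuration of \cite{BBCN13}.

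\begin{proposition}\label{prop:frame}
There are disjoint sets $A,B\subset\R^{2q}$ with $1\leq\abs{A}\leq e^{O(k^2)}$ and $\abs{B}=w^3\abs{A}$ such that
\begin{itemize}
\item[(a)] two distinct points of $A\cup B$ are either at distance exactly $1$, in which case we call them \emph{linked}, or at squared distance at least $1+\frac{1}{2k}$;
\item[(b)] all links are between $A$ and $B$, each point of $A$ has $2w^3$ links, and each point of $B$ has two;
\item[(c)] each point is within $w^{-13}$ of the mean of the points linked to it.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\tilde A=2\Lambda$ and $\tilde B=\cT+2\Lambda$. We first find the pairs of distinct points of $\tilde A\cup\tilde B$ at squared distance at most $k$. By (i) there are none within a coset of $2\Lambda$. By (ii) there are none between two cosets in $\tilde B$, since the difference has more than $k$ odd coordinates. Finally, if $\|\tau+2\lambda\|^2\leq k$, then $-\lambda$ is the indicator vector of a subset of the support of $\tau$, so $\lambda\in\{0,-\tau\}$ by (iii). The pairs in question are thus exactly $\{a,a\pm\tau\}$ with $a\in\tilde A$ and $\tau\in\cT$.

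Put $L=2p$. Both $\tilde A$ and $\tilde B$ are invariant under $L\Z^q$. Let $A$ and $B$ be their images under the map
\[
\iota(z)=\frac{1}{2\sqrt k\sin(\pi/L)}\left(e^{2\pi\mathrm{i}z_1/L},\dots,e^{2\pi\mathrm{i}z_q/L}\right)\in\mathbb{C}^q=\R^{2q},
\]
which is injective on $\Z^q/L\Z^q$. Then $\abs{A}\leq L^q=e^{O(k^2)}$ and $\abs{B}=w^3\abs{A}$. Moreover,
\[
\|\iota(z+u)-\iota(z)\|^2=\frac1k\sum_{l=1}^q\psi(u_l),\qquad\text{where }\psi(b)=\frac{\sin^2(\pi b/L)}{\sin^2(\pi/L)}.
\]
This equals $1$ for $u=\pm\tau$. Every other pair of distinct points has a representative difference $u$ with all $\abs{u_l}\leq L/2$ and $\|u\|^2\geq k+1$. Since $\sin^2x\geq x^2(1-x^2/3)$ and $\psi$ increases on $[0,L/2]$, we have
\[
\psi(u_l)\geq\left(1-\frac{1}{2k+2}\right)\min\{u_l^2,k+1\}.
\]
Hence $\sum_l\psi(u_l)\geq k+\frac12$, which proves (a) and (b). For (c), the points linked to $\iota(z)$ come in pairs $\iota(z\pm\tau)$, and the midpoint of such a pair is at distance $\sin(\pi/L)\leq w^{-13}$ from $\iota(z)$.
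\end{proof}

We will place $w$ agents, called cores, near each point of $A$, and one agent at each point of $B$. This gives average degree of order $w$. A slight pull in a new direction breaks all the edges along the links at once. It then remains to keep the $w$ cores from forming a cluster. They are drawn apart in two steps by agents called lures, and each lure is itself pulled away as soon as it has acted.

\begin{proposition}\label{prop:config}
For all sufficiently large $k$ there is a configuration of $e^{O(k^2)}$ agents in dimension $O(k)$ that has initial average degree at least $w/3$ and freezes into clusters of at most five agents.
\end{proposition}
\begin{proof}
Let $\eta>0$ be a sufficiently small absolute constant, and let $k$ be large in terms of $\eta$. Put
\[
R=w^2,\qquad h=\frac{1}{2w^3+w+1},\qquad\xi=w^{-4},\qquad\sigma=w^{-13}.
\]
Choose unit vectors $u_j$ for $j\in[w]$ in one space, and unit vectors $u_{j,r}$ for $j\in[w]$ and $0\leq r\leq2R$ in an orthogonal space, so that all inner products of distinct vectors are at most $\eta^2$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(\eta^{-4}k)$. Add three more orthonormal directions $f_1,f_2,f_3$, and call the resulting space $U$. The unit vectors $z_{j,r}=0.6u_j+0.8u_{j,r}$ satisfy
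\begin{equation}\label{eq:z}
\abs{\ip{z_{j,0}}{z_{j,r}}-0.36}\leq\eta^2\quad(r\neq0),\qquad\abs{\ip{z_{l,0}}{z_{j,r}}}\leq\eta^2\quad(l\neq j).
\end{equation}

\emph{The configuration.} Opinions lie in $\R^{2q}\times U$. Scale the sets $A$ and $B$ of Proposition \ref{prop:frame} by $\sqrt{1-\xi^2}$, and call their points \emph{sites}. Each agent belongs to a site, which is the first component of its initial opinion. We call the second component its \emph{position}. Each site of $B$ has one agent, at position $0$. Each site of $A$ has the following agents for every $j\in[w]$.
\begin{itemize}
\item \emph{Core} $j$ at $\xi z_{j,0}$, and \emph{guide} $j$ at $(1+\xi/2)z_{j,0}$.
\item For $1\leq r\leq R$, an \emph{early lure} at $\ell_{j,r}=(1+h/4)z_{j,r}$ and four \emph{anchors}, two at each of the points $c_{j,r}\pm0.45f_1$.
\item For $R<r\leq2R$, a \emph{late lure} at $\ell_{j,r}=u_j+0.8u_{j,r}$ and four anchors, at the points $c_{j,r}+0.45(f_1\pm f_2)$ and $c_{j,r}-0.45(f_1\pm f_3)$.
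\end{itemize}
Here $c_{j,r}=\ell_{j,r}+0.9u_{j,r}$. The lure and the four anchors with index $(j,r)$ form \emph{team} $(j,r)$.

The number of agents is $(11w^3+2w)\abs{A}\leq12w^3\abs{A}$. At time $0$ each core is at distance exactly $1$ from the agents at the $2w^3$ linked sites, and there are no other edges between different sites. These edges give $4w^4\abs{A}$ active pairs, so the average degree is at least $w/3$.

\emph{Different sites.} By (c), at time $1$ the first component of every opinion is within $\sigma$ of its site. Also, the agents of $B$ have positions of norm at most $\xi$. Both properties persist as long as there are no further edges between different sites. While they hold, agents at distinct unlinked sites are non-adjacent by (a), and the first components of agents at linked sites have squared distance at least $1-\xi^2-4\sigma>1-h^2/4$. We will see that at all times $t\geq1$, every agent of $A$ has a position of norm at least $2h/3\geq h/2+\xi$. By induction, there are then no edges between different sites after time $0$.

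It therefore suffices to follow a single site of $A$. Within a site, the first components contribute at most $4\sigma^2$ to any squared distance, which is absorbed in the errors below. We write $\approx$ for equality up to $O(\eta)$, with an absolute implied constant. To this accuracy, distances between combinations of boundedly many of the vectors $u_j$ and $u_{j,r}$ may be computed as if these vectors were orthonormal.

\emph{Teams.} The positions found below have the following property. The inner product with $u_{j,r}$ is at least $0.8-O(\eta)$ for the members of team $(j,r)$, and is $\approx0$ for all other agents. So members of different teams have squared distance at least $1.28-O(\eta)$ and are non-adjacent. Call a member of team $(j,r)$ \emph{remote} if its inner product with $u_{j,r}$ is at least $1.05$. A remote agent has no neighbours outside its team. Once a whole team is remote, its members average only among themselves, and so remain remote.

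The anchors start out remote, with inner product $\approx1.7$. Since $0.9^2+0.45^2>1$, they are not adjacent to their lure before they reach $c_{j,r}$. The early anchors of a team are mutually adjacent, and meet at $c_{j,r}$ at time $1$. The late anchors form two adjacent pairs, with squared distance $1.215$ between members of different pairs. They move to $c_{j,r}\pm0.45f_1$ at time $1$ and meet at $c_{j,r}$ at time $2$.

\emph{Time $0$.} The cores are mutually adjacent. Guide $j$ is at distance $1-\xi/2$ from core $j$, and by \eqref{eq:z} at distance at least $1+\xi/2-\xi\eta^2>1$ from every other core. Its squared distance to any lure or other guide is at least $1.28-O(\eta)$. Every lure is at distance at least $1+h/4-\xi>1$ from every core.

So the lures do not move, and guide $j$ moves to a position $\approx\frac12z_{j,0}$. Core $j$ has $1/h$ neighbours, namely $w$ cores, $2w^3$ agents of $B$ and its guide. It moves to $hz_{j,0}+O(\xi)$. This has norm at least $2h/3$, as $\xi=o(h)$.

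\emph{Time $1$.} All $2w$ cores and guides are mutually adjacent. The squared distance from core $l$ to the early lure $(j,r)$ is
\[
1+h\left(\tfrac12-2\ip{z_{l,0}}{z_{j,r}}\right)+O(\xi),
\]
which by \eqref{eq:z} is less than $1$ if $l=j$ and greater than $1$ otherwise. The squared distance from guide $l$ to this lure is $\approx0.89$ if $l=j$ and $\approx1.25$ otherwise. The late lures have squared distance at least $1.29-O(\eta)$ from all cores and guides, and still do not move.

Thus core $j$ and guide $j$ have the same neighbours: all cores and guides, and the $R$ early lures with first index $j$. They merge, and we call them \emph{couple} $j$. The mean of $R$ distinct vectors $u_{j,r}$ has norm at most $\sqrt{1/R+\eta^2}=O(\eta)$, and $2w/R=O(\eta)$. So couple $j$ lands at a position $\approx0.6u_j$.

An early lure is adjacent to itself, its four anchors, one core and one guide. Its inner product with $u_{j,r}$ becomes
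\begin{equation}\label{eq:remote}
\approx\frac{0.8+4\cdot1.7}{7}>1.08,
\end{equation}
and that of its anchors becomes $\approx(0.8+4\cdot1.7)/5=1.52$. All early teams are therefore remote from time $2$ on.

\emph{Time $2$.} The couples are mutually adjacent, at squared distance $\approx0.72$. The squared distance from couple $l$ to the late lure $(j,r)$ is $\approx0.8$ if $l=j$ and $\approx2$ otherwise. Hence couple $j$ averages over the $2w$ members of the couples and the $R$ late lures with first index $j$. It lands at a position $\approx u_j$. A late lure is adjacent to itself, its four anchors and one couple, so the computation \eqref{eq:remote} applies again.

At time $3$ all teams are remote, and different couples are at squared distance $\approx2$. From then on the couples stand still and each team stays inside its convex hull. At all times $t\geq2$ the positions have norm at least $0.6-O(\eta)$, which completes the induction concerning different sites. Every final cluster is thus a single agent of $B$, a couple, or a subset of a team.
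\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose constants $C$ and $k_0\geq3$ such that, for $k\geq k_0$, the configuration of Proposition \ref{prop:config} exists, has dimension at most $Ck$, and has $n_k\leq e^{C^2k^2}$ agents. Let $M=\min\{d,\sqrt{\log n}\}$ and $k=\lfloor M/C\rfloor$.

If $k\geq k_0$, place $\lfloor n/n_k\rfloor$ copies of the configuration far apart in $\R^d$, and put the remaining agents far from these copies and from each other. At least half of the agents belong to the copies. So the average degree is at least $2^k/6$, which is at least $e^{cM}$ for a suitable $c>0$.

If $k<k_0$, then $M<Ck_0$. For $n\geq2$, arrange the agents in distant coincident pairs, with at most one agent left over. The average degree is at least $5/3$, which is enough when $c$ is small. The case $n=1$ is trivial.
\end{proof}

\begin{remark}
The exponent in Theorem \ref{thm:main} has the right order at every density, up to an additive constant. Given $0<\delta\leq1$, apply Theorem \ref{thm:sharp} with $n=\lfloor1/\delta\rfloor$. Then $\delta_0\geq\delta$ and $\delta_0/\delta_T\geq\frac15e^{cM}$. Taking $N$ distant copies divides all densities by $N$, so we can arrange that $\delta\leq\delta_0\leq2\delta$ without changing this ratio. Replacing each agent by the same number of coincident agents changes no density, so the number of agents can also be made arbitrarily large.
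\end{remark}

\begin{remark}
Theorem \ref{thm:sharp} does not depend on distances being exactly $1$. Only finitely many graphs occur before the system freezes, and non-adjacency is a strict inequality. Scaling the initial configuration by a factor slightly less than $1$ therefore preserves all these graphs and makes every adjacency strict as well. It follows that the conclusion holds on a nonempty open set of initial configurations.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin, \emph{Disorder, entropy and harmonic functions}, Ann. Probab. \textbf{43} (2015), 2332--2373.

\bibitem{BGS24} H.~Bennett, A.~Golovnev and N.~Stephens-Davidowitz, \emph{Difficulties constructing lattices with exponential kissing number from codes}, arXiv:2410.16660.

\bibitem{BBCN13} A.~Bhattacharyya, M.~Braverman, B.~Chazelle and H.~L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proc. 4th Innovations in Theoretical Computer Science (2013), 61--66.

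\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CW17} B.~Chazelle and C.~Wang, \emph{Inertial Hegselmann-Krause systems}, IEEE Trans. Automat. Control \textbf{62} (2017); arXiv:1502.03332.

\bibitem{EB15} S.~R. Etesami and T.~Ba\c{s}ar, \emph{Game-theoretic analysis of the Hegselmann-Krause model for opinion dynamics in finite dimensions}, IEEE Trans. Automat. Control \textbf{60} (2015), 1886--1897.

\bibitem{HK02} R.~Hegselmann and U.~Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002), no.~3.

\bibitem{K05} S.~Khot, \emph{Hardness of approximating the shortest vector problem in lattices}, J. ACM \textbf{52} (2005), 789--808.

\bibitem{K97} U.~Krause, \emph{Soziale Dynamiken mit vielen Interakteuren. Eine Problemskizze}, in: Modellierung und Simulation von Dynamiken mit vielen interagierenden Akteuren, Universit\"at Bremen, 1997.

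\bibitem{M16} A.~Martinsson, \emph{An improved energy argument for the Hegselmann-Krause model}, J. Difference Equ. Appl. \textbf{22} (2016); arXiv:1501.02183.

\bibitem{MT13} S.~Mohajer and B.~Touri, \emph{On convergence rate of scalar Hegselmann-Krause dynamics}, Proc. American Control Conference (2013); arXiv:1211.4189.

\bibitem{RMF08} M.~Roozbehani, A.~Megretski and E.~Frazzoli, \emph{Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, Proc. 47th IEEE Conference on Decision and Control (2008).

\bibitem{S18} D.~Serre, \emph{Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{35} (2018), 1209--1234.

\bibitem{S64} R.~Sinkhorn, \emph{A relationship between arbitrary positive matrices and doubly stochastic matrices}, Ann. Math. Statist. \textbf{35} (1964), 876--879.

\bibitem{WH15} E.~Wedin and P.~Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), 478--486.

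\bibitem{YG26} Q.~Ye and A.~Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

\end{document}
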